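\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\opt}{\mathsf{OPT}}

\begin{document}

\title{Preemptive Scheduling to Minimize Age of Information with $h$ Links per Update: The Optimal Competitive Ratio is $\Theta(\log h)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which several sources send updates over links of fixed capacity. The objective is the weighted sum of their ages of information (AoI) plus the transmission cost. Updates are generated at arbitrary times, and each comes with its own route, cost and service time distribution. Service times are independent across updates and are learnt only through service. The scheduler may preempt updates and share a link among them. Its benchmark is an offline policy that knows all future updates, but not their realized service times. We show that when each update uses at most $h$ links, the best competitive ratio of a randomized causal policy grows as $\Theta(\log h)$. The upper bound does not depend on the number of sources, the size of the network, the weights, the costs or any distribution, although its absolute constant is large. In particular, $h=1$ gives a distribution-free constant ratio for the preemptive multi-source G/G/1 system. The matching lower bound uses deterministic service times and routes that vary between updates. For store-and-forward routes that never revisit a link, we prove the slightly weaker lower bound $\Omega(\log h/\log\log h)$.
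\end{abstract}

\section{Introduction}
Remote monitoring and control applications need a recent view of many sources at once. The usual measure of recency is the \emph{age} of a source, the time since the generation of its newest delivered update. Its time average is called the age of information (AoI) \cite{kaul}. In practice, an update crosses several links and processors, competes there with updates from other sources, and takes an uncertain time at each of them. This paper asks how much a scheduler in such a system must lose by not knowing the future.

\subsection{Prior Work}
For a single slotted channel shared by many sources, constant-factor guarantees are known when updates are generated at will \cite{kadota1} or by Bernoulli processes \cite{kadota2}.

Our starting point is the work of Saurav and Vaze \cite{sv} on a multi-source G/G/1 system with transmission costs. Their benchmark, which we adopt, knows the generation times in advance but not the service times. The competitive ratios they state grow with the variability of the inter-generation times, and they close by asking whether a distribution-free constant is possible. They treat a preemptive benchmark only for exponential service times, because in general a policy can abandon slow transmissions and thereby change the distribution of those it completes.

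For arbitrary generation times and arbitrary known sizes, the same authors give constant-competitive policies for one source and one server \cite{sv2}. Optimal preemption under general service distributions has recently been studied for a single source \cite{li1,li2}, and preemption rules based on the elapsed service time are analyzed in \cite{moltafet}.

Less is known about networks. Last-generated first-served policies have optimality properties for a single flow \cite{bedewy}. For many flows in a slotted network with stationary links, \cite{tripathi} optimizes over stationary randomized policies, shows that these can lose a factor linear in the number of hops, and proposes heuristics that do better in simulation.

\subsection{Considered Problem}
We keep the objective and the benchmark of \cite{sv}, replace the single server by a network, and drop all stationarity assumptions. Every update has an arbitrary generation time, route, cost and joint distribution of service times along its route. We measure the competitive ratio as a function of $h$, the largest number of links used by one update.

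A fixed allocation of rates does not suit this setting, since the capacity that a source needs, and the links on which it needs it, change with time. Moreover, sources may need service on very different time scales. A slow update must be started before the fast updates that will compete with it have been generated.

\subsection{Comparison with other Scheduling Problems}
For flow time, much simpler models already have no good online policy. No deterministic policy has a constant ratio for weighted flow time on one server \cite{bansal}. The ratio is also unbounded for unweighted flow time when each job may use only a subset of the servers \cite{garg}. Both environments have $h=1$ in our model.

As \cite{sv} points out, AoI differs from these objectives because updates may be skipped. We show that this freedom works in favor of the causal policy. An offline policy whose age is $R$ times smaller must deliver about $R$ updates in the time in which the causal policy needs to deliver one. Losing a factor $R$ in age therefore acts like an $R$-fold increase in capacity, and a factor of order $\log h$ turns out to be enough.

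\subsection{Our Contributions}
\subsubsection{Policy}
Each source keeps a time window, which it halves after a successful round and doubles after a failed one. Each link posts a price. A source admits an update if some rule for serving and abandoning it is profitable at the current prices. Admitted updates are served slowly, after a random delay, and the most recently admitted have priority. The policy knows $h$, but needs no information about future generation times.

\subsubsection{Guarantee}
The policy has competitive ratio $O(1+\log h)$ on every input and over every time horizon (Theorem \ref{thm:upper}). For the G/G/1 system with preemption, this gives a constant that is independent of both the inter-generation and the service time distributions (Corollary \ref{cor:gg1}).

\subsubsection{Lower bound}
Every randomized causal policy has competitive ratio $\Omega(\log h)$, even with deterministic service times and zero costs (Theorem \ref{thm:lower}). If routes are store-and-forward and never revisit a link, our bound is $\Omega(\log h/\log\log h)$. In both cases the routes of a source vary between updates.

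\subsubsection{Remarks on the policy and the guarantee}
Our results concern the order of growth. We have not optimized the absolute constants, and the one in Theorem \ref{thm:upper} is far too large to serve as a numerical estimate.

Several ingredients are classical. Multiplicative link prices come from online routing and packing \cite{aap,bn}, and random delays from packet routing and job shops \cite{lmr,ssw}. Geometric time windows are standard for completion time \cite{hall}. Charging for service and then stopping optimally is the idea behind the Gittins index \cite{weber}. The nested sets in our lower bound resemble those in \cite{anr}. What we add is a reduction from AoI to admission control, prices that work across arbitrarily many time scales and values, and an input on which no causal policy can reuse capacity across time scales.

\section{System Model}\label{sec:model}
There are $N$ sources, with weights $\rho_\ell>0$, and a finite set $\cE$ of links (servers), each of capacity $1$. An update, or \emph{packet}, $p$ is described by
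\begin{enumerate}
\item its source, its generation time $g_p\ge0$ and its transmission cost $c_p\ge 0$;
\item a finite list of \emph{stages}, where stage $k$ has a demand $a_{pk}(e)\in[0,1]$ on each link $e$;
\item the joint distribution $\cD_p$ of the service times $d_p=(d_{p1},d_{p2},\dots)$ of its stages, with $d_{pk}\in(0,\infty]$.
\end{enumerate}
The vectors $d_p$ are independent across packets. The \emph{footprint} $\cE_p$ is the set of links on which some stage of $p$ has positive demand. The \emph{input} is the collection of all packet descriptions, and it is fixed in advance. We assume only that $|\cE_p|\le h$ for all $p$, and that finitely many packets are generated in each bounded interval.

At each time, the scheduler gives every generated packet a speed in $[0,1]$. A packet in stage $k$ with speed $\sigma$ receives service at rate $\sigma$ and uses $\sigma a_{pk}(e)$ of link $e$. The total use of each link must be at most $1$. Stage $k$ ends when it has received $d_{pk}$ units of service, and the packet is delivered when its last stage ends. The cost $c_p$ is paid when $p$ is first served.

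Let $\lambda_\ell(u)$ be the largest generation time among the packets of source $\ell$ delivered by time $u$, or $0$ if there is none. The age is $\Delta_\ell(u)=u-\lambda_\ell(u)$. The \emph{weighted sum cost} of a policy $\pi$ over the horizon $t$ is
\begin{equation}
\Gamma_t(\pi)=\frac1t\Bigg(\sum_{\ell=1}^N\rho_\ell\int_0^t\Delta_\ell(u)\,du+\sum_{p\text{ served before }t}c_p\Bigg).
\end{equation}

\begin{definition}
A \emph{policy} is a measurable, possibly randomized, rule for choosing speeds. It is defined for all values of the service times, and depends on them only through the stage completions observed so far. An \emph{offline} policy knows the whole input at time $0$. A \emph{causal} policy knows $h$ and the weights, and learns the description of $p$ at time $g_p$.
\end{definition}

\begin{definition}
The \emph{competitive ratio} $\textsc{cr}_\pi(h)$ of a causal policy $\pi$ is the supremum of $\bbE[\Gamma_t(\pi)]/\bbE[\Gamma_t(\pi_{OF})]$ over all systems and inputs with footprints of size at most $h$, all horizons $t>0$, and all offline policies $\pi_{OF}$.
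\end{definition}

When all service times are deterministic, the benchmark has complete knowledge of the future.

\begin{example}\label{ex:models}
The model contains the following systems.
\begin{enumerate}
\item \emph{Store-and-forward networks.} Each stage has demand $1$ on one link and $0$ on the others. A route is an arbitrary sequence of links.
\item \emph{Cut-through networks.} Each packet has one stage, with demand $1$ on all links of its route.
\item \emph{Parallel servers.} A pool of $k$ identical servers with migration is one link on which every packet has demand $1/k$. Here $h=1$.
\item \emph{Route choice and retransmission.} An update with finitely many candidate routes, or with finitely many permitted attempts, is a set of packets with a common generation time, provided that their service times are independent.
\end{enumerate}
\end{example}

\begin{remark}
Preemption is necessary. Take one link and two sources that each generate a packet every $\epsilon$ time units. Let the weights be $1$ and $\epsilon$, the costs be zero, and the service times be exponential with means $\epsilon$ and $1$. Giving each source half of the link has long-run cost $O(\epsilon)$. Now suppose a non-preemptive policy serves the second source at rate $r$. Each such transmission contributes on average at least $\bbE[d^2]/2=1$ to the age integral of the first source, so the cost is at least $r+\epsilon/(2r)\ge\sqrt{2\epsilon}$. The ratio is unbounded as $\epsilon\to0$. This conflicts with \cite[Theorem 2]{sv} as stated, whose proof treats the scheduling cycle containing a generation time as a typical cycle and so omits its length bias. We use none of the bounds of \cite{sv}.
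\end{remark}

\section{Price-Based Causal Transmission Policy}\label{sec:policy}
We now define the policy $\pi_{pr}$. Its only parameter is
\begin{equation}
K=\lceil 11\ln(1000h)\rceil .
\end{equation}

\begin{definition}[Epochs]
Each source $\ell$ divides time into consecutive epochs. An epoch has a \emph{window} $T\in\{2^k:k\in\mathbb Z\}$ and a \emph{value} $V=\rho_\ell T^2$. If it begins at time $u_0$, let $s$ be the smallest multiple of $T$ with $s\ge u_0+T$. Its \emph{collection interval} is $J=[s-T,s)$, its \emph{service interval} is $I=[s,s+T)$, and it ends at time $s+T$.

The epoch \emph{succeeds} if a packet of source $\ell$ generated in $J$ is delivered by time $s+T$, and \emph{fails} otherwise. The next window is $T/2$ after a success and $2T$ after a failure. The first epoch begins at the first positive generation time $g$ of the source, and its window is the largest power of two not exceeding $g$.
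\end{definition}

Every halving needs a new packet, so finitely many epochs begin in a bounded interval. Packets generated outside the collection intervals are discarded.

\begin{definition}[Plans]
A \emph{plan} $\tau$ for packet $p$ is a list of measurable cutoffs $\tau_k=\tau_k(d_{p1},\dots,d_{p(k-1)})\ge0$. It serves the stages in order, and abandons $p$ if stage $k$ is incomplete after $\tau_k$ units of service. It is \emph{$T$-short} if it never gives more than $T/(4K)$ units of service in total. We write $q(\tau)$ for the probability that it delivers $p$, and
\[
m_e(\tau)=\bbE\Big[\sum_k a_{pk}(e)\cdot(\text{service given to stage }k)\Big]
\]
for its expected work on link $e$.
\end{definition}

A packet admitted in an epoch is \emph{active} from its admission until the end of the service interval, even if it is delivered or abandoned earlier. While active, it holds a deposit $z_{pe}$ on each link $e\in\cE_p$. The \emph{price} $Z_e$ of link $e$ is the sum of the deposits currently held on it. In an epoch of value $V$, the \emph{profit} of a plan $\tau$ for $p$ is
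\begin{equation}\label{eq:profit}
Vq(\tau)-c_p-K\sum_e Z_e\,m_e(\tau).
\end{equation}
Let $q_p$ be the delivery probability of the plan chosen for $p$, with $q_p=0$ if $p$ is not admitted. An epoch is \emph{full} once its packets satisfy $\sum_p q_p\ge3$. Algorithm \ref{alg} completes the definition. All ties and choices of plans are resolved by a fixed rule.

\begin{algorithm}
\caption{Price-based policy $\pi_{pr}$.}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{/* Admission subroutine. Source $\ell$ runs it at the start $s$ of each of its service intervals. Sources with the same $s$ go in decreasing order of window. */}
\FOR{each packet $p$ of source $\ell$ generated in $J$, as long as the epoch is not full}
\STATE let $P^\star$ be the supremum of \eqref{eq:profit} over $T$-short plans, at the current prices;
\IF{$P^\star>0$}
\STATE admit $p$ with a $T$-short plan $\tau_p$ of profit at least $P^\star/2$;
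\STATE on each $e\in\cE_p$, place the deposit $z_{pe}=\big(KZ_e\,m_e(\tau_p)+q_pV/h\big)/T$;
\STATE set the clock of $p$ to $0$, and draw $U_p$ uniformly from $[0,1]$;
\ENDIF
\ENDFOR
\STATE \emph{/* Service subroutine. It runs at all times. */}
\FOR{each active packet $p$, from the most recently admitted to the earliest}
\IF{packets admitted after $p$ are using more than $1/2$ of some link in $\cE_p$}
\STATE \emph{pause} $p$: stop its clock and give it speed $0$;
\ELSE
\STATE run the clock of $p$ at rate $1$;
\STATE serve $p$ at speed $1/K$ if its clock is at least $U_pT/2$ and its plan has not ended;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The schedule is feasible. Among the packets using a link, the earliest admitted one is not paused, so the total use is at most $1/2+1/K\le1$. Further, profits of admitted packets are positive, and admissions stop when the epoch is full. Hence, in every epoch,
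\begin{equation}\label{eq:budget}
c_p\le q_pV\ \text{ and }\ T\sum_e z_{pe}\le 2q_pV\ \text{ for each admitted }p,\qquad \sum_p q_p\le4 .
\end{equation}

\begin{remark}\label{rem:nested}
Service intervals are dyadic, so two of them are nested or disjoint. If one strictly contains another, the admissions of the longer one are made first. Therefore, when a source examines a packet for the service interval $I$, every packet that is already active has a service interval containing $I$.
\end{remark}

Our first main result is the following.

\begin{theorem}\label{thm:upper}
In the model of Section \ref{sec:model}, for every $h\ge1$,
\[
\textsc{cr}_{\pi_{pr}}(h)\le 1.5\times10^5\,K=O(1+\log h).
\]
\end{theorem}

To prove it, fix an input, a horizon $t$ and an offline policy $\pi_{OF}$, and let $\opt=t\,\bbE[\Gamma_t(\pi_{OF})]$. Let $\Phi$ be the total value of the epochs, over all sources, that begin by time $t$. It is a bounded random variable. Among the epochs that end by time $t$, let $\Phi_1$ be the total value of those that are not full, and $\Phi_2$ the total value of those that are full but fail.

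The first lemma reduces the cost of $\pi_{pr}$ to these two kinds of epochs.

\begin{lemma}\label{lem:window}
In every run, $t\,\Gamma_t(\pi_{pr})\le\opt+21\Phi$ and $\Phi\le3\,\opt+5(\Phi_1+\Phi_2)$.
\end{lemma}

If an epoch is not full, then the offline policy either has a large age or uses a lot of expensive capacity.

\begin{lemma}\label{lem:notfull}
In every run, $\Phi_1\le 340K\,\opt+\Phi/20$.
\end{lemma}

Finally, full epochs rarely fail, when they are weighted by value.

\begin{lemma}\label{lem:full}
$\bbE[\Phi_2]\le\bbE[\Phi]/10$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
The three lemmas give $\bbE[\Phi]\le(3+1700K)\opt+\frac34\bbE[\Phi]$. Thus $\bbE[\Phi]\le(12+6800K)\opt$, and
\[
t\,\bbE[\Gamma_t(\pi_{pr})]\le(253+142800K)\,\opt\le1.5\times10^5K\,\opt .
\]
\end{IEEEproof}

The lemmas are proved in Appendices \ref{app:window}, \ref{app:notfull} and \ref{app:full}. We next specialize to one server, where sharing the link can be avoided.

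\begin{corollary}\label{cor:gg1}
Consider a multi-source G/G/1 system with transmission costs and preempt-resume service. Let the inter-generation times have known, positive, finite means, and let the service times be positive, with known distributions. Each update may also be restarted with a fresh service time, at a fresh cost, up to any fixed finite number of times. There is a causal policy $\pi$, serving one packet at a time, such that
\[
\limsup_{t\to\infty}\bbE[\Gamma_t(\pi)]\le C\limsup_{t\to\infty}\bbE[\Gamma_t(\pi_{OF})]
\]
for every preemptive offline policy $\pi_{OF}$, where $C$ is an absolute constant.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:gg1}.
\end{IEEEproof}

\section{Lower Bound on the Competitive Ratio}\label{sec:lower}
Our second main result shows that the growth in Theorem \ref{thm:upper} cannot be avoided.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\alpha>0$ such that, for all sufficiently large $h$, the following holds on inputs with zero costs and deterministic service times. Every randomized causal policy has competitive ratio at least
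\begin{enumerate}
\item[(a)] $\alpha\log h$ in cut-through networks;
\item[(b)] $\alpha\log h$ in store-and-forward networks where a route may revisit links;
\item[(c)] $\alpha\log h/\log\log h$ in store-and-forward networks where no route revisits a link.
\end{enumerate}
\end{theorem}

We construct a random input with $L$ time scales. At each scale, an update has $L$ candidate routes. One of them will stay clear of all faster traffic, but which one is revealed only halfway through the transmission. The offline policy serves all $L$ scales at once, whereas a causal policy must essentially serve them in turn.

Let $L$ be a large integer, $t=(2L)^L$ and $Q=4^L$. For each \emph{level} $\ell=1,\dots,L$, divide $[0,t)$ into \emph{blocks} of length $T_\ell=2(2L)^{L-\ell}$. We regard $[0,t)$ as the only half-block of level $0$. Each half-block of level $\ell-1$ then consists of $L$ blocks of level $\ell$, and is called their \emph{parent}. The half-blocks of level $L$ have length $1$ and are called \emph{slots}.

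For each block $b$, draw an index $j(b)$ uniformly from $\{1,\dots,L\}$. Also draw fair bits $\xi_b(e)$ and $\xi_{bi}(e)$, for $1\le i\le L$ and $1\le e\le Q$. All these draws are independent. We define sets $\Lambda_0(u)\supseteq\dots\supseteq\Lambda_L(u)$, where $\Lambda_\ell$ is constant on each half-block of level $\ell$. Let $\Lambda_0=\{1,\dots,Q\}$. For a block $b$ of level $\ell$, with $\Lambda_{\ell-1}$ evaluated on its parent, let
\begin{align*}
\cR_{bi}&=\{e\in\Lambda_{\ell-1}:\ \xi_b(e)=\xi_{bi}(e)=1\},\\
\Lambda_\ell(u)&=\begin{cases}\{e\in\Lambda_{\ell-1}:\ \xi_b(e)=0\}, & u\text{ in the first half of }b,\\ \Lambda_{\ell-1}\setminus\cR_{bj(b)}, & u\text{ in the second half of }b.\end{cases}
\end{align*}
In both halves, $\Lambda_\ell(u)$ is disjoint from $\cR_{bj(b)}$. Hence the sets $\cR_{bj(b)}$ of the $L$ blocks containing a given time are pairwise disjoint.

Level $\ell$ has $G$ sources, each of weight $1/(GT_\ell)$. At the start of each block $b$ of that level, each of them generates one packet of each \emph{type} $(b,i)$, $1\le i\le L$, with total service time $T_\ell$. If such a packet receives $y$ units of service in a slot, we say that it earns the \emph{credit} $\max\{0,\,y-T_\ell/(8t)\}$ in that slot. The next lemma turns the sets $\cR_{bi}$ into routes.

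\begin{lemma}\label{lem:routes}
In each case of Theorem \ref{thm:lower}, one can choose $G$ and the routes so that the route of a packet of type $(b,i)$ depends only on its source and on $\cR_{bi}$, and the following hold.
\begin{enumerate}
\item It is feasible to serve, in every block $b$, all packets of type $(b,j(b))$ at speed $1$.
\item In any feasible schedule and any slot, the packets of one level earn total credit at most $G$. For each $e$, so do the packets whose set $\cR_{bi}$ contains $e$.
\item Footprints have size at most $Q+1$ in cases (a) and (b), and at most $8t(Q+1)$ in case (c).
\end{enumerate}
\end{lemma}

Type $(b,i)$ is \emph{exposed} in a slot if the slot lies in the parent of $b$ and either comes after $b$, or lies in the second half of $b$ while $i\ne j(b)$.

\begin{lemma}\label{lem:exposed}
For large $L$, with probability at least $3/4$ over the input, the exposed packets earn total credit at most $8G$ in every slot of every feasible schedule.
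\end{lemma}

Both lemmas are proved in Appendix \ref{app:lower}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
The schedule in Lemma \ref{lem:routes}(1) keeps the age of each source of level $\ell$ at most $2T_\ell$. So on every input, some offline policy has $\Gamma_t\le2L$.

Fix a causal policy. Call a packet of type $(b,j(b))$ and level $\ell$ \emph{lucky} if it earns credit more than $T_\ell/8$ in the first half of $b$. No packet generated before the midpoint of $b$ depends on $j(b)$, so the schedule up to that midpoint is independent of $j(b)$. By Lemma \ref{lem:routes}(2), the packets of $b$ earn at most $GT_\ell/2$ in the first half. Those of type $(b,j(b))$ therefore earn at most $GT_\ell/(2L)$ in expectation, and the expected number of lucky packets in $b$ is at most $4G/L$.

Let $W$ be the sum of $T_\ell/t$ over all lucky packets. Level $\ell$ has $t/T_\ell$ blocks, so $\bbE[W]\le4G$. By Markov's inequality, with probability at least $1/4$, both $W\le8G$ and the event of Lemma \ref{lem:exposed} hold. Assume from now on that they do.

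Call a delivery \emph{local} if it occurs by the end of the parent of the packet's block. A packet of level $\ell$ delivered by time $t$ earns total credit at least $7T_\ell/8$, and at most $T_\ell/2$ of this in either half of its block. Consider a locally delivered packet of type $(b,i)$. If $i\ne j(b)$, it earns at least $3T_\ell/8$ while exposed. If $i=j(b)$ and it is not lucky, it earns at least $T_\ell/4$ while exposed. The total credit earned by exposed packets is at most $8Gt$. Hence the sum of $T_\ell/t$ over all local deliveries is at most $32G+W\le40G$.

For a source $\sigma$ of level $\ell$, cut $[0,t)$ at its local deliveries and at the boundaries of the $t/(LT_\ell)$ half-blocks of level $\ell-1$. Let $n_\sigma$ be the number of pieces, and put $\beta_\sigma=n_\sigma T_\ell/t$. There are $GL$ sources, so
\[
\sum_\sigma\beta_\sigma\le40G+GL\cdot\frac1L=41G .
\]
At any time in a piece, every delivered packet of $\sigma$ was generated no later than the start of that piece. Thus $\int_0^t\Delta_\sigma(u)\,du\ge t^2/(2n_\sigma)$, and by the Cauchy--Schwarz inequality,
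\[
\Gamma_t\ \ge\ \frac1{2G}\sum_\sigma\frac1{\beta_\sigma}\ \ge\ \frac{(GL)^2}{2G\cdot41G}=\frac{L^2}{82}.
\]
The expected cost over the random input is therefore at least $L^2/328$, and on some input the ratio is at least $L/656$. By Lemma \ref{lem:routes}(3), we can take $L=\Theta(\log h)$ in cases (a) and (b), and $L=\Theta(\log h/\log\log h)$ in case (c).
\end{IEEEproof}

\begin{remark}
The bound is not an effect of the finite horizon. Repeat the construction independently on successive intervals of length $t$. The argument uses only packets generated in the current interval, so it applies to each interval conditionally on the past. By the strong law for bounded martingale differences, $\liminf_{u\to\infty}\Gamma_u\ge L^2/328$ almost surely, while the offline cost remains at most $2L$.
\end{remark}

\section{Conclusions}
We have determined the order of the optimal competitive ratio for AoI plus transmission cost in preemptive networks with shared links, arbitrary inputs, and service times that are independent across updates. It is $\Theta(\log h)$, where $h$ is the number of links per update, and no other parameter of the system enters. Three questions remain. One is to close the $\log\log h$ gap for store-and-forward routes without revisits. Another is whether a constant ratio is possible when every source has one fixed route. The third is to find a policy with the same order of growth and a practical constant.

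\appendices

\section{Proof of Lemma \ref{lem:window}}\label{app:window}
Before the first epoch of a source begins, its age at time $u$ equals $u$ under every policy. These initial intervals therefore cost at most $\opt$ in total.

We claim that the age at the beginning of an epoch with window $T$ is at most $4T$. This holds for the first epoch, where the age is less than $2T$. An epoch lasts less than $3T$. After a success, the age is at most $2T=4(T/2)$. After a failure, it is at most $7T\le4(2T)$. The claim follows by induction.

The age cost of an epoch is thus at most $\rho_\ell\int_0^{3T}(4T+x)\,dx\le17V$. By \eqref{eq:budget}, its transmission cost is at most $4V$. This proves the first inequality.

Next, let $V_0,\dots,V_n$ be the values of the epochs of one source that begin by time $t$. All but the last end by time $t$. We have $V_{i+1}=V_i/4$ after a success and $V_{i+1}=4V_i$ after a failure. Hence
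\[
\sum_{i=0}^nV_i\le V_0+\frac14\sum_{i=0}^nV_i+\frac{15}4\sum_{i<n,\ i\text{ fails}}V_i ,
\]
which gives $\sum_iV_i\le\frac43V_0+5\sum_{i<n,\ i\text{ fails}}V_i$. If the first epoch begins at $g\le t$, then $V_0\le\rho_\ell g^2$, which is twice the age cost of this source on $[0,g]$ under any policy. Summing over the sources proves the second inequality.

\section{Proof of Lemma \ref{lem:notfull}}\label{app:notfull}
Fix a run of $\pi_{pr}$, and with it all epochs and deposits. Run $\pi_{OF}$ on an independent copy of the service times, which does not change $\opt$. In this appendix, probabilities and expectations refer only to this second run. Let $\Delta^\star_\ell$ be its ages, and let $x_{pe}(u)$ be the amount of link $e$ that it uses for packet $p$ at time $u$. Put $R=340K$.

\emph{Step 1: Extended prices.} For an admitted packet $p$, let $J_p$ and $I_p$ be the two intervals of its epoch. Define
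\[
\tilde Z_e(u)=\sum_p z_{pe}\,\mathbf 1\{u\in J_p\cup I_p\},
\]
where the sum is over the packets admitted by time $t$. By \eqref{eq:budget},
\begin{equation}\label{eq:dual}
\sum_e\int_0^\infty\tilde Z_e(u)\,du\le16\Phi .
\end{equation}

Consider an epoch of source $\ell$ that ends by time $t$ and is not full. Let its window be $T$, its value $V$ and its collection interval $J=[s-T,s)$. Every packet $p$ of source $\ell$ generated in $J$ was examined. Let $Z^p_e$ be the prices at that moment. By Remark \ref{rem:nested}, each packet $p'$ contributing to these prices has $I_{p'}\supseteq[s,s+T)$, and hence $J_{p'}\cup I_{p'}\supseteq J$. Therefore
\begin{equation}\label{eq:dominate}
Z_e^p\le\tilde Z_e(u)\qquad\text{for all }u\in J .
\end{equation}
Whether or not $p$ was admitted, $P^\star\le2Vq_p$. So every $T$-short plan $\tau$ for $p$ satisfies
\begin{equation}\label{eq:noprofit}
Vq(\tau)\le2Vq_p+c_p+K\sum_eZ_e^p\,m_e(\tau).
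\end{equation}

\emph{Step 2: The offline policy follows a plan.} Call $p$ \emph{quick} if $\pi_{OF}$ delivers it by the time $f_p=\min\{g_p+T/R,\,s\}$. Condition on the random choices of $\pi_{OF}$ and on the service times of all other packets. Define $\tau_k(d_{p1},\dots,d_{p(k-1)})$ as the service that stage $k$ receives by time $f_p$ when the earlier stages have these service times and $d_{pk}=\infty$.

That run agrees with the run for the true $d_{pk}$ until stage $k$ ends. Hence, up to time $f_p$, the offline policy gives each stage of $p$ exactly the service prescribed by the plan $\tau$. This plan is $T$-short, because speeds are at most $1$ and $T/R\le T/(4K)$. If $\tau_1=0$, then $p$ is not quick. If $\tau_1>0$, then $\pi_{OF}$ pays $c_p$, and we apply \eqref{eq:noprofit} and \eqref{eq:dominate}. Removing the conditioning gives
\begin{equation}\label{eq:quick}
V\,\bbP(p\text{ is quick})\le2Vq_p+c_p\,\bbP(p\text{ is served before }t)+K\,\bbE\int_J\sum_e\tilde Z_e(u)\,x_{pe}(u)\,du .
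\end{equation}

\emph{Step 3: A small age requires many quick packets.} Let $n$ be the number of quick packets in this epoch. Suppose that $u\in J$, $u\ge s-T+T/R$ and $\Delta_\ell^\star(u)<T/R$. Then the newest packet $p$ delivered by time $u$ was generated in $J$, is quick, and has $u\in[g_p,g_p+T/R)$. So $\Delta_\ell^\star<T/R$ on a subset of $J$ of measure at most $(n+1)T/R$. It follows that $\rho_\ell\int_J\Delta^\star_\ell\ge\frac VR\big(1-\frac{n+1}R\big)$, and thus
\begin{equation}\label{eq:age}
V\le R\rho_\ell\,\bbE\int_J\Delta_\ell^\star(u)\,du+\frac{V+V\,\bbE[n]}{R}.
\end{equation}

Now substitute \eqref{eq:quick} in \eqref{eq:age}, and sum over the epochs counted in $\Phi_1$. Each of them has $\sum_pq_p<3$. The collection intervals of a source are disjoint, and $\sum_px_{pe}(u)\le1$ for all $e$ and $u$. Write $\opt=A^\star+C^\star$ for the expected age and transmission parts. Using \eqref{eq:dual},
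\[
\Phi_1\le RA^\star+\frac{7\Phi+C^\star+16K\Phi}{R}\le R\,\opt+\frac{\Phi}{20},
\]
where the last step uses $K\ge7$.

\section{Proof of Lemma \ref{lem:full}}\label{app:full}
Attach the independent pairs $\omega_p=(d_p,U_p)$ to all packets in advance. For an admitted packet $p$, let $T_p$, $V_p$ and $I_p$ be the window, value and service interval of its epoch, and put $v_p=q_pV_p/T_p$. By the choice of $K$, we have $h\exp(-K/11)\le10^{-3}$.

\emph{Step 1: Independence.} Epochs, admissions, plans and deposits depend on the $\omega_p$ only through the outcomes of epochs that have ended. The pauses of $p$ depend only on packets admitted after $p$ and before the end of $I_p$. By Remark \ref{rem:nested}, their service intervals lie inside $I_p$. Hence the outcome of an epoch is determined by the admissions made before it ends and by the pairs of packets whose service intervals end no later than it does. Induction over the ends of epochs now gives two facts.
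\begin{enumerate}
\item[(i)] Changing $\omega_p$ changes neither the admissions made before the end of $I_p$ nor the times at which $p$ is paused.
\item[(ii)] Let $\cF_u$ be generated by the history of epochs and admissions up to time $u$, together with the pairs of the admitted packets whose service intervals have ended by $u$. Given $\cF_u$, the pairs of the packets active at $u$ are independent and have their original distributions.
\end{enumerate}
For (ii), note that there are finitely many possible histories up to time $u$. The event that a given one occurs depends only on the pairs of packets whose service intervals, in that history, have ended by $u$.

\emph{Step 2: Crowded packets have little value.} Fix a time $u$ and a link $e$. Let $p_1,\dots,p_n$ be the active packets with $e$ in their footprint, in order of admission. Put $r_i=m_e(\tau_{p_i})/T_{p_i}$, so that $Kr_i\le1/4$. Call $p_i$ \emph{crowded at $e$} if $\sum_{j>i}r_j>1/8$. This property is determined by $\cF_u$, and the crowded packets form an initial segment of the list.

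Let $Y_i=\sum_{j\le i}z_{p_je}$, so that $Y_n$ is the price $Z_e(u)$. The packets $p_1,\dots,p_{i-1}$ were active when $p_i$ was admitted. Hence
\[
Y_i\ge(1+Kr_i)Y_{i-1}\ge\exp(0.8Kr_i)\,Y_{i-1}.
\]
If $p_i$ is the last crowded packet, it follows that $Y_i\le\exp(-K/10)Z_e(u)$. Since $v_p\le hz_{pe}$ for $e\in\cE_p$,
\begin{equation}\label{eq:crowded}
\sum_{p\text{ crowded at }e}v_p\le10^{-3}Z_e(u).
\end{equation}

\emph{Step 3: Other packets are rarely paused.} Let $X_j\in[0,1]$ be $K$ times the amount of link $e$ used by $p_j$ at time $u$. Condition on $\cF_u$ and on the pairs of all active packets admitted after $p_j$. This determines $X_{j+1},\dots,X_n$ and the current clock value $\theta$ of $p_j$. By (ii), $\omega_{p_j}$ still has its original distribution.

Let $\varphi(y)$ be the demand of $p_j$ on $e$ when its plan has given it $y$ units of service, with $\varphi(y)=0$ if $y<0$ or if the plan has ended. Then $\bbE\int\varphi(y)\,dy=m_e(\tau_{p_j})$. With $T=T_{p_j}$, we have $X_j\le\varphi\big((\theta-U_{p_j}T/2)/K\big)$. The conditional mean of $X_j$ is therefore at most
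\[
\frac2T\,\bbE\int_0^{T/2}\varphi\Big(\frac{\theta-x}K\Big)dx\le2Kr_j .
\]
Since $2^x\le1+x$ on $[0,1]$, the conditional mean of $2^{X_j}$ is at most $\exp(2Kr_j)$. Apply this successively for $j=i+1,\dots,n$. If $p_i$ is not crowded at $e$, then Markov's inequality gives
\[
\bbP\Big(\sum_{j>i}X_j>\frac K2\ \Big|\ \cF_u\Big)\le\exp(K/4)\,2^{-K/2}\le\exp(-K/11).
\]
By a union bound over its footprint, a packet that is crowded at no link is paused at time $u$ with conditional probability at most $10^{-3}$. Together with \eqref{eq:crowded}, this gives
\[
\bbE\sum_{p\text{ paused at }u}v_p\le10^{-3}\,\bbE\Big[\sum_eZ_e(u)+\sum_{p\text{ active at }u}v_p\Big].
\]
By \eqref{eq:budget}, the integral of the right side over $[0,t]$ is at most $10^{-3}(8+4)\bbE[\Phi]$. Call $p$ \emph{late} if its epoch ends by time $t$ and it is paused for more than $T_p/4$ in total. Then
\begin{equation}\label{eq:late}
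\bbE\sum_{p\text{ late}}q_pV_p\le0.048\,\bbE[\Phi].
\end{equation}

\emph{Step 4: Failure of a full epoch.} Call an admitted packet \emph{good} if its plan, when carried out to the end, delivers it. Given the plan, this event depends only on $d_p$ and has probability $q_p$.

Consider an epoch that ends by time $t$. If one of its packets is not late, then its clock reaches $3T/4$. Its delay is at most $T/2$, and its plan needs at most $K\cdot T/(4K)=T/4$ further clock time, so the plan is carried out. Thus the epoch can fail only if none of its packets is good, or if one of them is both good and late.

By (ii), applied at the start of the service interval, a full epoch has no good packet with conditional probability $\prod_p(1-q_p)\le\exp(-3)$. By (i), given that $p$ is admitted in a specified epoch with a specified plan and is late, it is good with probability $q_p$. Using \eqref{eq:late},
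\[
\bbE[\Phi_2]\le\exp(-3)\,\bbE[\Phi]+\bbE\sum_{p\text{ late}}q_pV_p\le\frac{\bbE[\Phi]}{10}.
\]

\section{Proof of Corollary \ref{cor:gg1}}\label{app:gg1}
Represent each permitted attempt by a one-stage packet on a single link. Condition on the generation times, which are independent of the service times, and apply Theorem \ref{thm:upper} with $h=1$. It remains to serve only one packet at a time.

Let $\mu_\ell$ be the mean inter-generation time of source $\ell$, and let $\delta=\min_\ell\mu_\ell$. Give the $i^{th}$ generated packet the quantum $\delta2^{-i}$. We simulate $\pi_{pr}$ on a clock $\hat u$ that never exceeds the real time $u$, and we keep the real service of each packet at least as large as its simulated service. The clock $\hat u$ advances as far as these two conditions permit. When a packet blocks it, the server gives that packet one more quantum, or less if the packet completes. The simulation always has the information it needs, because real service is ahead of simulated service. The total excess is at most $\delta$.

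The server is busy whenever $\hat u<u$. If $u_0$ is the last time at which the two clocks agreed, then $u-u_0\le(\hat u-u_0)+\delta$. So every delivery is delayed by at most $\delta$, and no extra packet is started. Hence $\Gamma_t$ increases by at most $\delta\sum_\ell\rho_\ell$.

Finally, if a source has $n$ generation times in $[0,t]$, its age integral is at least $t^2/(2(n+1))$ under any policy. By Jensen's inequality and the elementary renewal theorem, the long-run offline cost is at least $\sum_\ell\rho_\ell\mu_\ell/2$. The simulation therefore adds at most $2$ to the ratio.

\section{Proofs of Lemmas \ref{lem:routes} and \ref{lem:exposed}}\label{app:lower}
\begin{IEEEproof}[Proof of Lemma \ref{lem:routes}]
In case (a), take $G=1$, shared links $1,\dots,Q$, and one private link for each level. A packet of type $(b,i)$ has demand $1$ on $\cR_{bi}$ and on the private link of its level. Property 1 follows from the disjointness of the sets $\cR_{bj(b)}$, and property 2 from the capacities of the links. Property 3 is immediate.

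For the other cases, let $M=8t$. Put $P=1$ in case (b) and $P=M$ in case (c), and let $G=P(Q+1)$. Links come in pools of $P$. There is a shared pool $e$ for each $1\le e\le Q$, and a private pool $(\ell,e)$ for each level $\ell$ and each $0\le e\le Q$.

Write a \emph{position} $k\in\{0,\dots,G-1\}$ as $k=n(Q+1)+e$, with $0\le n<P$ and $0\le e\le Q$. For a packet of type $(b,i)$ and level $\ell$, this position denotes link $n$ of the shared pool $e$ if $e\in\cR_{bi}$, and link $n$ of the private pool $(\ell,e)$ otherwise. Number the sources of a level $0,\dots,G-1$. A packet of source $\gamma$ has $M(Q+1)$ stages of equal length, which visit the positions $\gamma,\gamma+1,\dots$ modulo $G$. Its footprint has size $G$, and in case (c) it revisits no link. This gives property 3.

When the $G$ packets of type $(b,j(b))$ run at speed $1$, they occupy distinct positions at all times. Concurrent blocks of different levels use disjoint pools. This gives property 1.

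The sequence of pools along a route is periodic, and one period takes $T_\ell/M=T_\ell/(8t)$ units of service. A packet that receives service $y$ in a slot therefore places work at least $(y-T_\ell/(8t))/(Q+1)$ on each of its $Q+1$ pools. A pool can do $P$ units of work in a slot, so the packets that use it earn total credit at most $P(Q+1)=G$. Applying this to the private pool $(\ell,0)$ and to the shared pool $e$ gives property 2.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:exposed}]
Condition on all the indices $j(b)$. The remaining bits are independent across $e$. Fix a slot, and let $\Lambda$ be the value of $\Lambda_L$ on it. The event $e\in\Lambda$ is the intersection of $L$ independent events, one for each block containing the slot, each of probability $1/2$ or $3/4$. Thus $\nu=\bbE|\Lambda|\ge2^{-L}Q=2^L$.

Let $(b,i)$ be a type of level $\ell$ that is exposed in this slot. The slot lies in the parent of $b$, so $\Lambda$ is contained in the set $\Lambda_{\ell-1}$ used to define $\cR_{bi}$. Hence an element $e\in\Lambda$ belongs to $\cR_{bi}$ exactly when $\xi_b(e)=\xi_{bi}(e)=1$. Given $e\in\Lambda$, this has probability $1/4$ if the slot comes after $b$. It has probability $(1/8)/(3/4)=1/6$ if the slot is in the second half of $b$ and $i\ne j(b)$.

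By the Chernoff bound, except with probability $\exp(-\Omega(2^L))$, we have $|\Lambda|\le1.1\nu$ and $|\cR_{bi}\cap\Lambda|\ge0.15\nu$. In that case
\begin{equation}\label{eq:cover}
|\cR_{bi}\cap\Lambda|\ge|\Lambda|/8>0 .
\end{equation}
There are $L^{O(L)}$ pairs of a slot and a type. For large $L$, \eqref{eq:cover} therefore holds for all exposed pairs with probability at least $3/4$.

On this event, sum the second bound of Lemma \ref{lem:routes}(2) over $e\in\Lambda$. The credit of each exposed packet is counted at least $|\Lambda|/8$ times, and the sum is at most $G|\Lambda|$. So the exposed packets earn at most $8G$ in the slot.
\end{IEEEproof}

\end{document}
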